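# Data Augmentation in Kernel Regression: When Partial Beats Full

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmenting a dataset with a random subset $S$ of a symmetry group is usually regarded as a cheap substitute for augmenting with the whole group. We ask: *Is full augmentation the right benchmark?* We study kernel regression with a fixed ridge, possibly zero, for uniform inputs on the sphere in $\mathbb R^d$, Gaussian label noise, and a class of inner-product kernels that includes a ReLU neural tangent kernel. Our groups include permutations and graph relabelings. When $n$ and $|S|$ are large and $d^k\ll n|S|\ll d^{k+1}$, we prove that training on $n$ samples augmented by $S$ is approximately least squares over the invariant polynomials of degree at most $k$. For targets of that degree and $n\le d^k$, we determine the risk up to logarithmic factors. It first falls and then rises with $|S|$. For permutations, with $n\to\infty$ and $\log n\log\log n=o(\log d)$, a set of size $d^{k+1/2}$ learns such targets as accurately as least squares with knowledge of the group and the degree, including the leading constant. In the same regime, the error of full augmentation diverges.

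**Keywords:** data augmentation, Fourier analysis, invariance, kernel regression, benign overfitting

## 1. Introduction

Data augmentation lets a learning algorithm exploit a symmetry without being modified. Each sample is replaced by several transformed copies with the same label, and the algorithm runs as usual. Groups such as the permutations of $d$ coordinates are too large to enumerate, so only a subset $S$ of the group $G$ can be used.

Tahmasebi et al. (2025) asked whether such *partial* augmentation can match *full* augmentation, and approached the question through Fourier analysis on $G$. The full version of their work (Tahmasebi et al., 2026) settles it for projection estimators. With $r$ features, of which $r_{\rm inv}$ are invariant, the risk is of order $r_{\rm inv}/n+r/(n|S|)$. It decreases with $|S|$ and levels off at the risk of full augmentation.

A projection estimator has its capacity fixed in advance. Augmentation is mostly used with overparameterized models, whose effective capacity grows with the training set. Enlarging $S$ then has two effects: it makes the predictor more invariant, and it lets the predictor fit more of the noise in the same $n$ labels.

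In this paper, we ask: *What does partial augmentation compute in an overparameterized model, and can it outperform full augmentation?* We answer both questions for kernel regression on the sphere, with a ridge that is not retuned after augmentation. This includes minimum-norm interpolation, which describes infinitely wide networks trained to convergence in the kernel regime (Jacot et al., 2018).

The contributions are as follows:

- For groups with few invariant tensors, we show that partial augmentation approximately performs invariant least squares of degree $\lfloor\log_d(n|S|)\rfloor$. This holds when $n$ and $|S|$ are large and $n|S|$ is polynomial in $d$ but not close to an integer power of $d$. For polynomial targets, we obtain risk bounds that match up to logarithmic factors.
- For permutations and slowly growing $n$, we show that partial augmentation of the right size is statistically efficient for polynomial targets. Much larger sets, and the full group, overfit catastrophically.
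- We prove concentration bounds for kernel matrices on the dependent points $\{sx_i\}$, where one set $S$ is shared by all samples.

**Note.** Earlier work, including the sources of our techniques, is discussed in Appendix A.

## 2. Problem Formulation and Main Results

Let $G$ be a closed subgroup of $O(d)$, with $d\ge3$. We observe
$$y_i=f^\star(x_i)+\sigma\xi_i,\qquad i\in[n],$$
where the $x_i$ are uniform on $\mathbb S^{d-1}$, the $\xi_i$ are standard Gaussian, and all are independent. The noise level $\sigma>0$ is fixed. The target is $G$-invariant and satisfies $\|f^\star\|\le1$, where $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure. The risk of an estimator is the random variable $\mathcal R(\hat f):=\|\hat f-f^\star\|^2$.

Let $\mathcal F_k$ be the space of polynomials of degree at most $k$ on the sphere, and let $P_{>k}$ project onto its orthogonal complement. The invariant subspace $\mathcal F_k^G$ has dimension $r_{\rm inv}(k)$. We write $\hat p_k$ for the least squares fit over $\mathcal F_k^G$ to the original $n$ samples.

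**Kernel regression under data augmentation.** Let $\mathcal H$ be the reproducing kernel Hilbert space of $K(x,x')=h(\langle x,x'\rangle)$. We assume that $h$ does not depend on $d$ and that, for some $c_0>0$,
$$h(t)=\sum_{j\ge0}a_jt^j,\qquad \sum_ja_j=1,\qquad a_j\ge c_0^{\,j+1}/j!. \tag{1}$$
After normalization, this covers the Gaussian kernel and the neural tangent kernel of a two-layer ReLU network with biases (Appendix B.2).

Unless stated otherwise, $S=(s_1,\dots,s_m)$ consists of $m=|S|$ i.i.d. Haar samples from $G$, independent of the data. For a fixed $\lambda\ge0$, define
$$\hat f_S:=\arg\min_{f\in\mathcal H}\ \sum_{s\in S}\sum_{i=1}^n\big(f(sx_i)-y_i\big)^2+\lambda\|f\|_{\mathcal H}^2. \tag{2}$$
For $\lambda=0$ this means the minimum-norm interpolant. For $\lambda=\sigma^2$ it is Gaussian process regression run unmodified on the augmented data. Full augmentation is the case $S=G$. If $G$ is infinite, $\hat f_G$ denotes the minimum-norm function that fits every pair $(gx_i,y_i)$, which is the limit of $\hat f_S$ as $m\to\infty$.

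> How does the risk of $\hat f_S$ depend on $|S|$, and is $S=G$ the best choice?

Our main result gives the answer for permutations. Below, $\mathsf p$ is the partition function, with $\mathsf p(0)=1$ and $\mathsf p(-1)=0$.

**Theorem 1** *Let $G$ be the group of all coordinate permutations. Let $d,n\to\infty$ with $\log n\log\log n=o(\log d)$.*

*(i) Let $|S|=\lceil d^\gamma\rceil$ for a fixed non-integer $\gamma>0$, and let $k=\lfloor\gamma\rfloor$. Then $\mathcal R(\hat f_S)-\|P_{>k}f^\star\|^2\to0$ in probability.*

*(ii) If in addition $f^\star\in\mathcal F_k$, then $n\mathcal R(\hat f_S)/\sigma^2$ converges in distribution to a $\chi^2$ variable with $r_{\rm inv}(k)=\mathsf p(k)+\mathsf p(k-1)$ degrees of freedom.*

*(iii) There is a constant $C$ such that, if $|S|\ge d^{\,C\log^2n}$ or $S=G$, then $\mathcal R(\hat f_S)\to\infty$ in probability. Moreover, $|\hat f_S(x)-f^\star(x)|\to\infty$ in probability at an independent uniform point $x$.*

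Consider a target of degree $k$. For non-integer $\gamma<k$, its top-degree part is not learned. For $k<\gamma<k+1$, the risk has the same limit law as that of $\hat p_k$, an estimator that knows both $G$ and $k$. The mean of this law corresponds to the minimax benchmark $\sigma^2r_{\rm inv}(k)/n$. Each further factor of $d$ in $|S|$ strictly increases the limiting risk, and under full augmentation even the typical prediction diverges.

> In the setting of Theorem 1, for an invariant target of degree $k$, augmenting with $d^{k+1/2}$ random permutations gives risk of order $1/n$. Augmenting with all $d!$ permutations gives risk tending to infinity.

**General groups.** Decompose the complexification of $\mathcal F_j$ into irreducible representations of $G$. Let $\ell_j$ be the number of summands and $w_j$ the largest multiplicity. Put
$$L:=\log d,\qquad\beta:=\mathbb P_g\big(|\operatorname{tr}g|>L\sqrt d\big),\qquad \|y\|_n^2:=\frac1n\sum_iy_i^2 .$$

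We call $G$ *$A$-tame* if $\mathbb E_g(\operatorname{tr}g)^p\le(Ap)^{Ap}$ for all integers $p\ge1$. The left side is the dimension of the space of invariant tensors of order $p$. Coordinate permutations and relabelings of the vertices of a graph are tame with $A$ independent of $d$. So are the groups that permute or rotate the rows of a matrix with a bounded number of columns. For tame groups, $\ell_j$ and $w_j$ are bounded independently of $d$, and $\beta$ decays faster than any power of $d$ (Appendix B.4).

Constants $c,C>0$ may change from line to line. They depend only on $h,\lambda,\sigma,A$, and on any degree that is declared fixed.

**Theorem 2** *Fix $k\ge0$, let $G\subseteq O(d)$ be any closed subgroup, and set*
$$\varepsilon_-:=\frac{d^k+n}{nm},\qquad \varepsilon_+:=\max_{k<j\le2k+2}\frac{m(n+w_j)}{d^j},\qquad\varepsilon:=\varepsilon_-+\varepsilon_+ .$$
*Suppose that $d\ge C$ and $\varepsilon\le L^{-C}$. Then, with probability at least*
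$$1-m^2\beta-\frac1d-\ell_k\exp\Big(-\frac{n}{Cw_k\log^k(2\ell_k)}\Big)$$
*over the inputs and $S$, every label vector $y\in\mathbb R^n$ satisfies*
$$\|\hat f_S-\hat p_k\|^2\le L^C\varepsilon\,\|y\|_n^2. \tag{3}$$

For tame groups, $\varepsilon_+\asymp nm/d^{k+1}$, and the number of original samples required does not depend on $d$. The theorem also applies to sign flips, which are not tame uniformly in $d$. There $w_j=O(d^{\lfloor j/2\rfloor})$ and $\beta\le2e^{-L^2/2}$, so the same estimate of $\varepsilon_+$ holds for even $k$ and $n\ge d^{k/2}L^C$.

Both error terms in Theorem 2 are necessary.

**Theorem 3** *Fix $k\ge1$ and $A$. Let $G$ be $A$-tame and $f^\star\in\mathcal F_k^G$. Let $d,n\to\infty$ with $n\le d^k$ and $d^kL^C\le nm\le d^{k+1}L^{-C}$. Then, with probability tending to one,*
$$L^{-C}\mathcal E\le\mathcal R(\hat f_S)\le L^C\mathcal E,\qquad \mathcal E:=\frac1n+\frac{d^k}{n|S|}+\frac{n|S|}{d^{k+1}}. \tag{4}$$

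The first two terms of $\mathcal E$ also appear for projection estimators. The third term grows with $|S|$. Our last theorem describes very large sets.

**Theorem 4** *Let $G$ be $A$-tame, and suppose that $k_3:=\min\{j:r_{\rm inv}(j)\ge n\}$ is finite. Let $1\le k_1\le k_2<k_3$ satisfy*
$$(k_2-k_1+1)\log d\ge C\Big(k_2\log k_2+\frac{k_2\,n}{n-r_{\rm inv}(k_2)}+\log n\Big). \tag{5}$$
*Let $S$ be an i.i.d. sample or all of $G$, with $|S|\ge(k_3nd)^{Ck_3}$. Then, for an independent uniform point $x$ and every $t>0$,*
$$\mathbb P\big(|\hat f_S(x)-f^\star(x)|\le t\sigma\big)\le C(t+1)\sqrt{1-\frac{r_{\rm inv}(k_1)}{n+1}}. \tag{6}$$
*Here $C$ does not depend on $k_1,k_2,k_3$.*

**Proof sketch.** Split the kernel at degree $k$. When $nm\ll d^{k+1}$, the high-degree part of the augmented kernel matrix is close to a multiple of the identity. It therefore fits residuals separately at each augmented point, at little cost in $L^2$. We prove this by applying a concentration bound for block matrices twice, first over the samples and then over $S$.

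When $nm\gg d^k$, the low-degree part performs almost unpenalized least squares over $\mathcal F_k$. Let $\rho$ be the representation of $G$ on this space, let $\phi$ be the vector of basis functions, and let $e$ be the residual vector of $\hat p_k$. The gradient of the augmented loss at $\hat p_k$ is proportional to
$$D_S\zeta,\qquad D_S:=\frac1m\sum_{s\in S}\rho(s),\qquad \zeta:=\frac1n\sum_ie_i\phi(x_i).$$
The normal equations say that $\zeta$ has no invariant component. Thus only the nontrivial Fourier coefficients of $S$ act on it, and these are small. This leads to Theorem 2.

For very large $S$, the estimator is close to the interpolant for the averaged kernel. The eigenvalues of that kernel drop by a factor of about $d$ per degree, so the interpolant almost reproduces $\mathcal F^G_{k_1}$. By exchangeability, a linear rule that reproduces nearly $n$ dimensions from $n$ labels must put large weights on the labels. This gives Theorem 4. For permutations, $r_{\rm inv}(j)$ grows slowly enough that $r_{\rm inv}(k_1)/n$ can be taken close to one.

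**Remark 5** *The ridge in (2) is held fixed, in line with the principle that augmentation leaves the algorithm unchanged. If it is instead scaled with $|S|$ and retuned, full augmentation becomes ridge regression with an invariant kernel, and Theorem 4 does not apply. Our results show that limiting $|S|$ provides the needed regularization by itself.*

**Remark 6** *No tuning helps when $S$ is too small. Fix $j\ge1$, and let $P_j$ project onto the harmonics of degree $j$. If $G$ is tame and $nm\le d^jL^{-C}$, then with probability tending to one as $d\to\infty$, every $f\in\operatorname{span}\{K(sx_i,\cdot)\}$ satisfies $\mathcal R(f)\ge(1-1/L)\|P_jf^\star\|^2$. This covers every ridge and every early stopping rule for gradient descent started at zero. The proof is in Appendix D.*

**Note.** The upper bounds hold in probability or in distribution, and we make no claim about expected risk. We do not treat polylogarithmic neighborhoods of the transitions $n|S|=d^k$, nonuniform inputs, or feature learning. For permutations, we do not know whether full augmentation still fails when $n$ is polynomial in $d$. Remark 12 gives a group for which it does.

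## References

N. Alon and Y. Roichman. Random Cayley graphs and expanders. *Random Structures & Algorithms*, 5, 1994.

S. Barthelmé and K. Usevich. Spectral properties of kernel matrices in the flat limit. *SIAM J. Matrix Anal. Appl.*, 42, 2021.

W. Beckner. Sobolev inequalities, the Poisson semigroup, and analysis on the sphere $S^n$. *Proc. Natl. Acad. Sci.*, 89, 1992.

A. Bietti, L. Venturi, and J. Bruna. On the sample complexity of learning under invariance and geometric stability. arXiv:2106.07148, 2021.

A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.*, 8, 2001.

M. Díaz, D. Drusvyatskiy, J. Kendrick, and R. Thomas. Invariant kernels: Rank stabilization and generalization across dimensions. Preprint, 2025.

B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 49, 2021.

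D. Holzmüller. On the universality of the double descent peak in ridgeless regression. In *ICLR*, 2021.

K. H. Huang, P. Orbanz, and M. Austern. Gaussian and non-Gaussian universality of data augmentation. arXiv:2202.09134, 2022.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In *NeurIPS*, 2018.

K. Jetter, J. Stöckler, and J. Ward. Error estimates for scattered data interpolation on spheres. *Math. Comp.*, 68, 1999.

H. Klintebäck, C. Ortner, and L. Silberman. The high cost of data augmentation for learning equivariant models. arXiv:2602.03118, 2026.

H. Lawrence, E. Hofgard, V. Portilheiro, Y. Chen, T. Smidt, and R. Walters. To augment or not to augment? Diagnosing distributional symmetry breaking. arXiv:2510.01349, 2025.

Z. Li, R. Wang, D. Yu, S. Du, W. Hu, R. Salakhutdinov, and S. Arora. Enhanced convolutional neural tangent kernels. arXiv:1911.00809, 2019.

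C.-H. Lin, C. Kaushik, E. Dyer, and V. Muthukumar. The good, the bad and the ugly sides of data augmentation: An implicit spectral regularization perspective. *JMLR*, 25, 2024.

N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin, and P. Nakkiran. Benign, tempered, or catastrophic: A taxonomy of overfitting. In *NeurIPS*, 2022.

S. Mei, T. Misiakiewicz, and A. Montanari. Learning with invariances in random features and kernel models. In *COLT*, 2021.

S. Minsker and X. Wei. Moment inequalities for matrix-valued U-statistics of order 2. *Electron. J. Probab.*, 24, 2019.

L. Morisset, A. Durmus, and A. Hardy. Characterizing the generalization error of random feature regression with arbitrary data-augmentation. arXiv:2605.10290, 2026.

J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 50, 2022.

S. Nabarro, S. Ganev, A. Garriga-Alonso, V. Fortuin, M. van der Wilk, and L. Aitchison. Data augmentation in Bayesian neural networks and the cold posterior effect. In *UAI*, 2022.

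F. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.*, 5, 1994.

A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. In *COLT*, 2019.

B. Tahmasebi and M. Weber. Sparse data augmentation for optimization with provable guarantees. arXiv:2609.08133, 2026.

B. Tahmasebi, M. Weber, and S. Jegelka. Data augmentation: A Fourier analysis perspective. Extended abstract, 2025.

B. Tahmasebi, M. Weber, and S. Jegelka. Data augmentation: A Fourier analysis perspective. Full version, arXiv:2606.24418, 2026.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

## Appendix A. Related Work

The closest work is that of Tahmasebi et al. (2025, 2026). We take from it the model of a shared random set $S$ and the idea of controlling $D_S$ through its Fourier coefficients, an estimate that goes back to Alon and Roichman (1994). The extended abstract states a sufficient size $O(nk\log d)$. We compare with the tight threshold $r/r_{\rm inv}$ of the full version, which supersedes it. That version also discusses extensions to least squares and to infinite-dimensional classes. Finite augmentation sets are further studied by Klintebäck et al. (2026) for polynomial least squares and by Tahmasebi and Weber (2026) for optimization. In these works, the goal is to approximate full augmentation.

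Full augmentation is equivalent to using an averaged kernel (Li et al., 2019). Mei et al. (2021) analyze this estimator in high dimension for groups, such as cyclic shifts, that reduce the number of polynomial features by a factor of at most order $d$. In their regime, interpolation is harmless. Bietti et al. (2021) treat larger groups in fixed dimension with a tuned ridge. Díaz et al. (2025) study when the number of invariant features is independent of the dimension.

It is known that augmentation can hurt. Huang et al. (2022) show that it can move the double descent peak of linear regression. Lawrence et al. (2025) find harmful effects in ridgeless linear models with non-invariant inputs. Lin et al. (2024) and Morisset et al. (2026) analyze its regularizing effect in linear and random feature models, and Nabarro et al. (2022) discuss the overcounting of augmented labels in Bayesian inference. Our separation holds for exactly invariant inputs and targets, and it is not confined to a peak in $n$. To our knowledge, it is the first in which partial augmentation is asymptotically efficient while full augmentation of the same algorithm is inconsistent.

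Several techniques are borrowed. The split of a kernel into a polynomial part and a self-induced ridge is due, for independent samples, to Ghorbani et al. (2021). Lemma 8 is a tail bound in the spirit of inequalities for matrix U-statistics (Minsker and Wei, 2019). The proof of Theorem 4 combines norming sets (Jetter et al., 1999) with exchangeability arguments like those of Holzmüller (2021) and Mourtada (2022). It is guided by the flat limit of kernel matrices (Barthelmé and Usevich, 2021). For the failure of interpolation in fixed dimension, and for the term *catastrophic overfitting*, see Rakhlin and Zhai (2019) and Mallinar et al. (2022).

## Appendix B. Background

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm.

### B.1. Spherical Harmonics

The space $V_j$ of harmonics of degree $j$ has dimension $d_j$, with $(d-1)^j/j!\le d_j\le d^j$. Let $\phi_j(x)\in\mathbb R^{d_j}$ list an orthonormal basis. Then
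$$\langle\phi_j(x),\phi_j(x')\rangle=d_jQ_j(\langle x,x'\rangle),$$
where $Q_j$ is the Gegenbauer polynomial with $Q_j(1)=1$. The vector $\phi=(\phi_0,\dots,\phi_k)$ satisfies $|\phi(x)|^2=r:=\dim\mathcal F_k$ and $\phi(gx)=\rho(g)\phi(x)$, with $\rho$ orthogonal.

Laplace's formula states that $Q_j(t)=\mathbb E(t+\mathrm i\sqrt{1-t^2}\,\omega)^j$, where $\omega$ is a coordinate of a uniform point of $\mathbb S^{d-2}$. For fixed $j$, it gives
$$|Q_j(t)|\le C(|t|+d^{-1/2})^j. \tag{7}$$
Hypercontractivity (Beckner, 1992) gives
$$\|p\|_{L^q}\le(q-1)^{k/2}\|p\|\qquad(p\in\mathcal F_k,\ q\ge2). \tag{8}$$

### B.2. Kernel Estimators

The power $t^j$ is a convex combination of $Q_0,\dots,Q_j$, in which $Q_j$ has coefficient $d_j\,j!/(d(d+2)\cdots(d+2j-2))$. Hence we can write
$$h=\sum_j\mu_jQ_j,\qquad \sum_{j\le J}a_jt^j=\sum_{j\le J}b_jQ_j(t),$$
with nonnegative coefficients whose sums are at most one. By (1),
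$$\mu_j/d_j\ge b_j/d_j\ge c_0^{\,j+1}(d+2j)^{-j}\qquad(j\le J). \tag{9}$$
In particular, $\mu_j\ge b_j\ge c$ for fixed $j\le J$. The remainder $h_{>J}(t):=\sum_{j>J}a_jt^j$ defines a positive semidefinite kernel, and $|h_{>J}(t)|\le|t|^{J+1}$.

Let $N=nm$, and index the augmented points by $z$. Let $U\in\mathbb R^{N\times n}$ repeat each label $m$ times, and let $\mathbf K$ be the augmented kernel matrix. Whenever the inverse exists,
$$\hat f_S=\sum_z\alpha_zK(z,\cdot),\qquad\alpha=(\mathbf K+\lambda I)^{-1}Uy .$$

The two-layer ReLU neural tangent kernel with bias variance $b>0$ is proportional to
$$2v(\pi-\arccos v)+\sqrt{1-v^2},\qquad v=(t+b)/(1+b).$$
Its Taylor coefficients in $v$ are nonnegative, and those of even order $j\ge2$ are at least $cj^{-3/2}$. Expanding in $t$ the term of order $j$ or $j+1$, whichever is even, verifies (1).

### B.3. Probabilistic Inequalities

Let $Y_i$ be independent positive semidefinite $D\times D$ matrices. The matrix Chernoff bounds (Tropp, 2012) give the following statements.

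**(C1)** For fixed $B,u>0$, with probability at least $1-De^{-u}$: if $\max_i\|Y_i\|\le B$, then $\|\sum Y_i\|\le2\|\sum\mathbb EY_i\|+Bu$. This form follows by applying the usual bound to $Y_i\mathbf 1\{\|Y_i\|\le B\}$.

**(C2)** If $\|Y_i\|\le B$ almost surely and $\sum\mathbb EY_i\succeq MI$, then $\sum Y_i\succeq MI/2$ with probability at least $1-De^{-M/(8B)}$.

We also use three scalar inequalities.

- **Lévy.** A 1-Lipschitz function on the sphere deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$.
- **Carbery and Wright (2001).** Under a log-concave density, a nonzero polynomial $q$ of degree at most $D$ satisfies $\mathbb P(|q|\le\tau\,\mathbb E|q|)\le CD\tau^{1/D}$.
- **Nazarov (1994).** A trigonometric polynomial $p$ of degree at most $k$ satisfies $\sup|p|\le(C/|E|)^{2k}\sup_E|p|$, where $|E|>0$ is the normalized measure of a subset $E$ of the circle.

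### B.4. Facts about Representations

The matrix $D_G=\mathbb E_g\rho(g)$ is the orthogonal projection onto the invariant vectors. If a representation has character $\chi$ and multiplicities $m_\pi$, then $\mathbb E\chi$ is the dimension of its invariant subspace, and $\mathbb E|\chi|^2=\sum_\pi m_\pi^2$. Since $V_j$ embeds in $(\mathbb R^d)^{\otimes j}$,
$$\dim V_j^G\le\mathbb E(\operatorname{tr}g)^j,\qquad w_j\le\ell_j\le\sum_{p\le j}\mathbb E(\operatorname{tr}g)^{2p}.$$
For tame groups, Markov's inequality also gives $\beta\le(2Ap)^{2Ap}d^{-p}$ for every $p$.

For a permutation action, $\mathbb E(\operatorname{tr}g)^p$ counts orbits on $p$-tuples of coordinates. It is at most $p^p$ for all permutations and at most $(2p)^{2p}$ for graph relabelings. For the orthogonal group it is at most $p^p$, because pairings span the invariant tensors. Acting on $b$ columns multiplies these bounds by $b^p$.

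## Appendix C. Proof of Theorem 2

An event is *overwhelming* if it fails with probability at most $Ce^{-cL^2}$. An intersection of polynomially many overwhelming events is overwhelming. In this appendix, all degrees are fixed and all matrix sizes are polynomial in $d$. We always use (C1) with $u=L^2$.

The first lemma shows that few orbits suffice to control all of $\mathcal F_k$.

**Lemma 7** *Fix $k$, let $n\le d^C$, and let $T(x)=\mathbb E_g\,\phi(gx)\phi(gx)^\top$. Then:*

*(a) $\|\sum_iT(x_i)\|\le2n+L^Cw_k$ with overwhelming probability;*

*(b) $\sum_iT(x_i)\succeq nI/4$ with probability at least $1-\ell_k\exp\big(-n/(Cw_k\log^k(2\ell_k))\big)$.*

**Proof** We have $\mathbb ET(x)=I$, and $T(x)$ commutes with $\rho(G)$. By Schur's lemma, in a unitary basis independent of $x$,
$$T(x)=\bigoplus_\pi T_\pi(x)\otimes I_{\dim\pi},$$
where $T_\pi(x)\succeq0$ has size $m_\pi$. If $P_\pi$ is the isotypic projection, then $\operatorname{tr}T_\pi(x)=|P_\pi\phi(x)|^2/\dim\pi$. This is a sum of squares of elements of $\mathcal F_k$, and its mean is $m_\pi$. By (8), its $L^q$ norm is at most $(2q)^km_\pi$ for $q\ge1$. Markov's inequality and a union bound give
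$$\mathbb P\big(\|T(x)\|>e(2q)^kw_k\big)\le\ell_ke^{-q}. \tag{10}$$
Taking $q=L^2$ and applying (C1) proves (a).

For (b), take $q=\log(4\cdot9^k\ell_k)$, and let $\mathcal B$ be the event in (10). For a real unit vector $\theta$ and $p=\theta^\top\phi$, Cauchy–Schwarz, Jensen's inequality, and (8) give
$$\mathbb E\big[\theta^\top T(x)\theta\,\mathbf 1_{\mathcal B}\big]\le\|p\|_{L^4}^2\,\mathbb P(\mathcal B)^{1/2}\le1/2 .$$
Thus $\mathbb E[T\mathbf 1_{\mathcal B^c}]\succeq I/2$. Apply (C2) to the matrices $\bigoplus_\pi T_\pi(x_i)\mathbf 1_{\mathcal B^c}(x_i)$, which have size $\ell_k$. ∎

**Lemma 8** *Let $(A_i,B_i)$, $i\in[q]$, be i.i.d. pairs of matrices of a common size, where $q$ and the sizes are at most $d^C$. Assume that $\|A_i\|,\|B_i\|\le2$ and*
$$q\|\mathbb EA_i^\top A_i\|\le\eta^2,\qquad q\|\mathbb EB_i^\top B_i\|\le\eta^2,\qquad\eta\le1.$$
*Let $\Delta$ have blocks $\Delta_{ii'}=A_iB_{i'}^\top$ for $i\ne i'$, and zero diagonal blocks. For any deterministic $\nu>0$, with overwhelming probability,*
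$$\max_{i\ne i'}\|\Delta_{ii'}\|\le\nu\quad\Longrightarrow\quad\|\Delta\|\le CL^3(\eta+\nu).$$

**Proof** Fix disjoint $I,I'\subseteq[q]$, and let $\mathbf B$ stack the matrices $B_{i'}$, $i'\in I'$. We apply (C1) three times. First,
$$\|\mathbf B\|^2=\Big\|\sum_{i'\in I'}B_{i'}^\top B_{i'}\Big\|\le2\eta^2+4L^2\le6L^2.$$
Second, condition on $A_i$ for $i\in I$. If all blocks have norm at most $\nu$, then
$$\|A_i\mathbf B^\top\|^2=\Big\|\sum_{i'\in I'}\Delta_{ii'}\Delta_{ii'}^\top\Big\|\le8\eta^2+\nu^2L^2 .$$
Third, condition on $\mathbf B$. If the preceding bounds hold, then
$$\|\Delta_{II'}\|^2=\Big\|\sum_{i\in I}\mathbf BA_i^\top A_i\mathbf B^\top\Big\|\le2\eta^2\|\mathbf B\|^2+L^2(8\eta^2+\nu^2L^2)\le CL^4(\eta+\nu)^2 .$$

Take a union bound over all ordered pairs of sibling intervals in a dyadic partition tree of $[q]$. Each off-diagonal position lies in exactly one such pair. The positions belonging to one level of the tree form a matrix whose norm is the largest $\|\Delta_{II'}\|$ at that level. There are at most $CL$ levels. ∎

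Let $\mathcal T$ be the event that $|\operatorname{tr}(s_u^{-1}s_v)|\le L\sqrt d$ for all $u\ne v$. It fails with probability at most $m^2\beta$. The function $x\mapsto\langle x,gx\rangle$ is 2-Lipschitz with mean $\operatorname{tr}g/d$. The function $x\mapsto\langle x,gx'\rangle$ is 1-Lipschitz with mean zero. Given $S\in\mathcal T$, Lévy's inequality therefore shows that, with overwhelming probability,
$$|\langle s_ux_i,s_vx_{i'}\rangle|\le2L/\sqrt d\qquad\text{for all }(u,i)\ne(v,i'). \tag{11}$$

**Lemma 9** *Fix $j\ge1$, and suppose that $\varepsilon_j:=m(n+w_j)/d^j\le L^{-C}$. Let $\mathbf Q_j$ be the $N\times N$ matrix with entries $Q_j(\langle z,z'\rangle)$. With probability at least $1-m^2\beta-Ce^{-cL^2}$,*
$$\|\mathbf Q_j-I\|\le L^{C'}\sqrt{\varepsilon_j}\le1/2.$$
*The term $m^2\beta$ accounts only for the failure of $\mathcal T$.*

**Proof** Let $\psi=\phi_j/\sqrt{d_j}$, so that $|\psi|=1$ and $\mathbb E\psi\psi^\top=I/d_j$. Let $\Psi(s)$ be the $n\times d_j$ matrix with rows $\psi(sx_i)^\top$. The blocks of $\mathbf Q_j$ are $\Psi(s_u)\Psi(s_v)^\top$.

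First condition on $S\in\mathcal T$. For each pair $(u,v)$, apply Lemma 8 with $A_i=\psi(s_ux_i)^\top$, $B_i=\psi(s_vx_i)^\top$, and $\eta^2=n/d_j$. By (7) and (11), we may take $\nu=CL^jd^{-j/2}$. The diagonal entries of the block equal one if $u=v$, and have absolute value at most $\nu$ otherwise. Hence, with overwhelming probability,
$$\big\|\Psi(s_u)\Psi(s_v)^\top-\mathbf 1\{u=v\}I\big\|\le\nu':=L^C\sqrt{n/d^j}\quad\text{for all }u,v. \tag{12}$$
The matrix $\Psi(s)\Psi(s)^\top$ does not depend on $s$. The same argument therefore gives $\sup_s\|\Psi(s)\|\le2$ with overwhelming probability over the inputs alone.

Now condition instead on inputs that satisfy this bound and Lemma 7(a) at degree $j$. The matrix $d_j\,\mathbb E_s\Psi(s)^\top\Psi(s)$ is a principal submatrix of $\sum_iT(x_i)$, so
$$m\|\mathbb E_s\Psi(s)^\top\Psi(s)\|\le L^C\varepsilon_j .$$
Apply Lemma 8 over $S$, with $A_u=B_u=\Psi(s_u)$ and threshold $\nu'$. Intersecting the resulting event with (12) proves the claim. ∎

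**Proof of Theorem 2**

*Step 1: high degrees.* Take $J=2k+2$ in Appendix B.2, and write $K=K_{\rm lo}+K_{\rm hi}$, where
$$K_{\rm lo}(x,x')=\sum_{j\le k}b_jQ_j(\langle x,x'\rangle)=\phi(x)^\top\Lambda\phi(x').$$
Here $\Lambda$ is diagonal, and $\Lambda\succeq cd^{-k}I$ by (9). The kernel $K_{\rm hi}$ is positive semidefinite. Its integral operator has norm at most
$$\max_{k<j\le J}b_j/d_j+\mathbb E|\langle x,x'\rangle|^{2k+3}\le Cd^{-k-1}. \tag{13}$$

Let $H$ be the augmented matrix of $K_{\rm hi}$ plus $\lambda I$. Its diagonal entries equal a constant $\kappa\in[c,C]$. Apply Lemma 9 for $k<j\le J$, and bound the off-diagonal row sums of $h_{>J}$ using (11). This gives
$$\|H/\kappa-I\|\le L^C\sqrt{\varepsilon_+}+CN(2L/\sqrt d)^{2k+3}\le\eta,\qquad \eta:=L^{C'}\sqrt{\varepsilon_+}\le1/2 .$$
Thus $W:=\kappa H^{-1}$ satisfies $\frac23I\preceq W\preceq2I$ and $\|W-I\|\le2\eta$.

*Step 2: low degrees.* Let $\Phi\in\mathbb R^{N\times r}$ have rows $\phi(z)^\top$, and let $\Phi_0\in\mathbb R^{n\times r}$ have rows $\phi(x_i)^\top$. By (C1), $\|\Phi_0\|^2\le2n+rL^2$ with overwhelming probability. Condition on inputs satisfying this bound and Lemma 7(b). Then
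$$\Phi^\top\Phi=\sum_{u=1}^m\rho(s_u)\Phi_0^\top\Phi_0\,\rho(s_u)^\top \tag{14}$$
is a sum of independent matrices, with total mean $m\sum_iT(x_i)\succeq NI/4$. Each summand has norm at most $CL^2\varepsilon_-N$. By (C2), with overwhelming probability,
$$\Phi^\top\Phi\succeq NI/8. \tag{15}$$
The matrices $\rho(s_u)-D_G$ are independent and centered, with norm at most one. The matrix Hoeffding inequality (Tropp, 2012) therefore gives, with overwhelming probability,
$$\|D_S-D_G\|\le CL/\sqrt m. \tag{16}$$
These events do not involve $y$, and their intersection has the probability stated in the theorem. The rest of the proof is deterministic.

*Step 3: comparison.* We have $\alpha=(\Phi\Lambda\Phi^\top+H)^{-1}Uy$ and
$$\hat f_S=\theta^\top\phi+f_{\rm hi},\qquad\theta:=\Lambda\Phi^\top\alpha,\qquad f_{\rm hi}:=\sum_z\alpha_zK_{\rm hi}(z,\cdot).$$
The squared norm of $f_{\rm hi}$ in the Hilbert space of $K_{\rm hi}$ is at most
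$$\alpha^\top(\Phi\Lambda\Phi^\top+H)\alpha\le\|H^{-1}\|\,|Uy|^2\le CN\|y\|_n^2 .$$
Together with (13), this gives
$$\|f_{\rm hi}\|^2\le C\varepsilon_+\|y\|_n^2. \tag{17}$$
Next, the identities $H\alpha=Uy-\Phi\theta$ and $\Phi^\top\alpha=\Lambda^{-1}\theta$ imply
$$(\Phi^\top W\Phi+\kappa\Lambda^{-1})\,\theta=\Phi^\top WUy. \tag{18}$$

Write $\hat p_k=\theta_0^\top\phi$ and $e_i=y_i-\hat p_k(x_i)$, so that $\|e\|_n\le\|y\|_n$. For invariant polynomials, Lemma 7(b) reads $\sum_ip(x_i)^2\ge n\|p\|^2/4$. Hence $\hat p_k$ is unique and $|\theta_0|\le2\|y\|_n$. Invariance also gives $Uy-\Phi\theta_0=Ue$. With $\delta=\theta-\theta_0$, equation (18) becomes
$$(\Phi^\top W\Phi+\kappa\Lambda^{-1})\,\delta=\Phi^\top WUe-\kappa\Lambda^{-1}\theta_0 .$$
Taking the inner product with $\delta$,
$$\tfrac23|\Phi\delta|^2\le|\delta|\,|\Phi^\top Ue|+2\eta\,|\Phi\delta|\,|Ue|+Cd^k|\delta|\,|\theta_0| .$$
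By (15), $|\delta|\le\sqrt{8/N}\,|\Phi\delta|$. Therefore
$$\frac{|\Phi\delta|}{\sqrt N}\le C\Big(\frac{|\Phi^\top Ue|}{N}+(\eta+\varepsilon_-)\|y\|_n\Big).$$

Finally, $\Phi^\top Ue/N=D_S\zeta$ with $\zeta=\Phi_0^\top e/n$. The normal equations for $\hat p_k$ give $D_G\zeta=0$. Also $|\zeta|^2\le(2+rL^2/n)\|y\|_n^2$. By (16), $|D_S\zeta|^2\le L^C\varepsilon_-\|y\|_n^2$, and so
$$|\delta|+|\Phi\delta|/\sqrt N\le L^C\sqrt\varepsilon\,\|y\|_n. \tag{19}$$
Combining (17) and (19) proves (3). ∎

## Appendix D. Proof of Theorem 3

**Proof** Here $\varepsilon_-\le2d^k/N$, $\varepsilon_+\asymp N/d^{k+1}$, and $m^2\beta\to0$. The events of Appendix C therefore hold with probability tending to one. On these events, the expectation of $\|\hat p_k-f^\star\|^2$ over the noise is at most $4\sigma^2r_{\rm inv}(k)/n$. Since $\mathbb E\|y\|_n^2\le1+\sigma^2$, the upper bound follows from (3) and Markov's inequality.

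For the lower bound, let $M:\mathbb R^n\to L^2$ be the linear map $y\mapsto\hat f_S$. Given the inputs and $S$, the risk is a nonnegative quadratic polynomial in $\xi$, with mean at least $\sigma^2\|M\|_{\rm HS}^2$. By the Carbery–Wright inequality, it exceeds $\sigma^2\|M\|_{\rm HS}^2/L$ with probability at least $1-C/\sqrt L$. It remains to show that $\|M\|_{\rm HS}^2\ge L^{-C}\mathcal E$.

*The third term.* The vectors $y$ with $\hat p_k=0$ form a subspace of dimension at least $n/2$. For such $y$, (19) gives $|\Phi\theta|\le|Uy|/2$, provided that the constant in the hypothesis is large enough. Thus
$$|\alpha|^2=|H^{-1}(Uy-\Phi\theta)|^2\ge cm|y|^2.$$
By Lemma 9,
$$\|P_{k+1}My\|^2=\frac{\mu_{k+1}^2}{d_{k+1}}\,\alpha^\top\mathbf Q_{k+1}\alpha\ge\frac{cm|y|^2}{d^{k+1}} .$$
Summing over an orthonormal basis of the subspace gives
$$\|M\|_{\rm HS}^2\ge cN/d^{k+1}\ge c\,\varepsilon_+. \tag{20}$$

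*The first two terms.* Let $\Theta$ be the map $y\mapsto\theta$. By (17) and (20),
$$\|\Theta\|_{\rm HS}\le\|M\|_{\rm HS}+C\sqrt{\varepsilon_+}\le C\|M\|_{\rm HS}.$$
Lemma 7(a) and (C1), applied to (14), give $\|\Phi\|^2\le L^CN$ with overwhelming probability. Since $\|U\|_{\rm HS}=\sqrt N$, equations (18) and (20) yield
$$\frac{\|\Phi^\top U\|_{\rm HS}}N\le\frac{\|\Phi^\top WU\|_{\rm HS}}N+\frac{2\eta\|\Phi\|}{\sqrt N}\le L^C\|M\|_{\rm HS}. \tag{21}$$
The square of the left side is $n^{-2}\sum_i|D_S\phi(x_i)|^2$. The constant coordinate of $\phi$ alone contributes $1/n$.

For the remaining term, let $\chi=\operatorname{tr}\rho$. Then
$$\mathbb E_x|D_S\phi(x)|^2=\|D_S\|_{\rm HS}^2=\frac rm+\frac2{m^2}\sum_{u<v}\chi(s_u^{-1}s_v).$$
The elements $s_u^{-1}s_v$, $u<v$, are Haar distributed and pairwise independent. Moreover, $\mathbb E\chi\ge0$ and $\mathbb E\chi^2\le\ell_k^2\le C$. By Chebyshev's inequality, $\|D_S\|_{\rm HS}^2\ge r/(2m)$ with probability at least $1-C/r^2$.

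Given $S$, the $L^2$ norm of $|D_S\phi(x)|^2$ is at most $3^k$ times its mean, by (8). Its average over the samples is therefore at least half its mean with probability at least $1-C/n$. Hence the squared left side of (21) is also at least $r/(4N)\ge cd^k/N$. Together with (20), this completes the proof. ∎

**Proof of Remark 6** The function $P_jf$ lies in the span of the unit vectors $\sqrt{d_j}\,Q_j(\langle z,\cdot\rangle)$. Their Gram matrix is $\mathbf Q_j$, and $\mathbf Q_j\succeq I/2$ by Lemma 9. The projection of $q=P_jf^\star$ onto this span thus has squared norm at most $2\sum_zq(z)^2/d_j$. This quantity has mean $2N\|q\|^2/d_j\le\|q\|^2/L^2$. By Markov's inequality, it is at most $\|q\|^2/L$ with probability at least $1-1/L$. ∎

## Appendix E. Proof of Theorem 4

In this appendix, constants do not depend on any degree.

**Lemma 10** *For $k\ge1$, nonzero $p\in\mathcal F_k$, and $\tau>0$, we have $\mathbb P(|p(x)|\le\tau\|p\|)\le C_1k\,\tau^{1/(4k)}$, where $C_1$ is an absolute constant.*

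**Proof** We may assume $\tau\le1$. Write
$$x=\big(v,\sqrt{1-|v|^2}\cos\vartheta,\sqrt{1-|v|^2}\sin\vartheta\big).$$
Then $v$ is uniform on the unit ball of $\mathbb R^{d-2}$, and $\vartheta$ is an independent uniform angle. The function $q(v)=\mathbb E_\vartheta\,p(x)^2$ is a polynomial of degree at most $2k$, with mean $\|p\|^2$.

If $|p(x)|\le\tau\|p\|$, then either $q(v)\le\tau\|p\|^2$ or $|p(x)|\le\sqrt{\tau q(v)}$. The first event has probability at most $Ck\tau^{1/(2k)}$, by the Carbery–Wright inequality. Given $v$, the function $p$ is a trigonometric polynomial of degree at most $k$ with $\sup|p|\ge\sqrt{q(v)}$. By Nazarov's inequality, the second event has probability at most $C\tau^{1/(4k)}$. ∎

**Lemma 11** *Let $k\ge1$, let $V\subseteq\mathcal F_k$ have dimension $D<n$, and put $B=(C_1k\,4^{n/(n-D)})^{4k}$. With probability at least $1-(3/4)^n$,*
$$\|p\|\le B\max_{i\in[n]}|p(x_i)|\qquad\text{for all }p\in V.$$

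**Proof** A nonzero element of $V$ vanishes only on a null set. Thus, almost surely, the evaluations at any $D$ of the samples are linearly independent on $V$. The set $\{p\in V:\max_i|p(x_i)|\le1\}$ is then a bounded polytope, and $\|p\|$ is maximized at a vertex.

Each vertex is determined by prescribing values $\pm1$ at $D$ samples, so there are at most $\binom nD2^D\le3^n$ candidates. A candidate is independent of the other $n-D$ samples. If its norm exceeds $B$, Lemma 10 shows that it lies in the polytope with probability at most $(C_1kB^{-1/(4k)})^{n-D}=4^{-n}$. A union bound finishes the proof. ∎

**Proof of Theorem 4** Let $K_G(x,x')=\mathbb E_gK(gx,x')$. This kernel acts on $V_j^G$ with eigenvalue $\mu_j/d_j$, and annihilates the orthogonal complement of the invariant functions. Let
$$f_\infty=\sum_{i=1}^n\alpha_iK_G(x_i,\cdot)$$
be its interpolant of the original samples. It exists almost surely, since $r_{\rm inv}(k_3)\ge n$. Averaging over $G$ is an orthogonal projection in $\mathcal H$, so $f_\infty$ is the minimum-norm function that fits all pairs $(gx_i,y_i)$.

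The square root in (6) is at least $(n+1)^{-1/2}$. We may therefore discard events of probability $O(1/n)$.

*Step 1: reduction to $f_\infty$.* Let $F$ be the matrix whose $i$th row evaluates an orthonormal basis of $\mathcal F^G_{k_3}$ at $x_i$. For each $i$, choose a unit-norm $p_i\in\mathcal F^G_{k_3}$ that vanishes at the other samples and depends only on them. The distance from row $i$ to the span of the other rows is at least $|p_i(x_i)|$.

By Lemma 10, all these distances exceed $\tau=(C_1k_3n^2)^{-4k_3}$ with probability at least $1-1/n$. Their inverse squares sum to $\operatorname{tr}(FF^\top)^{-1}$, so $FF^\top\succeq\tau^2I/n$. Also, $|y|\le Cn$ with probability at least $1-1/n$. Together with (9), this gives
$$|\alpha|\le(k_3nd)^{Ck_3}. \tag{22}$$

In $\mathcal H\oplus\mathbb R^N$, consider the constraints $f(z)+\sqrt\lambda\,v_z=(Uy)_z$ on a pair $(f,v)$. The minimum-norm solution has first component $\hat f_S$. Since $(f_\infty,0)$ is also a solution, the minimum-norm solution is its orthogonal projection onto the span of the vectors $(K(z,\cdot),\sqrt\lambda\,\mathbf e_z)$. Compare this projection with the combination that gives coefficient $\alpha_i/m$ to each point $s_ux_i$. Writing $\Gamma(g)=\sum_i\alpha_iK(gx_i,\cdot)$, we obtain
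$$\|\hat f_S-f_\infty\|_{\mathcal H}^2\le\Big\|\frac1m\sum_u\Gamma(s_u)-\mathbb E_g\Gamma(g)\Big\|_{\mathcal H}^2+\frac{\lambda|\alpha|^2}m .$$
For i.i.d. $S$, the first term has mean at most $n|\alpha|^2/m$. For finite $S=G$ it vanishes, and for infinite $S=G$ we have $\hat f_G=f_\infty$.

Since $K(x,x)=1$, the $\mathcal H$ norm dominates the supremum norm. By (22), the assumption on $|S|$, and Markov's inequality,
$$\sup|\hat f_S-f_\infty|\le\sigma \tag{23}$$
outside an event of probability $O(1/n)$.

*Step 2: the interpolant almost reproduces $\mathcal F^G_{k_1}$.* Call the test point $x_0$, and let $\mathbf K_G$ be the matrix of $K_G$ on $x_0,\dots,x_n$. Let $\omega\in\mathbb R^{n+1}$ minimize $\omega^\top\mathbf K_G\omega$ subject to $\omega_0=1$. The first-order conditions give
$$f_\infty(x_0)=-\sum_{i=1}^n\omega_iy_i. \tag{24}$$

We first bound the minimum from above. Take $J=2k_2+1$ in Appendix B.2. Write $K_G=K_0+K_1$, where $K_0$ is the group average of $\sum_{j\le k_2}b_jQ_j$. Then $K_0(x,\cdot)\in\mathcal F^G_{k_2}$, the kernel $K_1$ is positive semidefinite, and
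$$\mathbb EK_1(x,x)\le\max_{k_2<j\le J}\frac{\dim V_j^G}{d_j}+\mathbb E_{g,x}\langle x,gx\rangle^{2k_2+2}\le(Ck_2)^{Ck_2}d^{-k_2-1}. \tag{25}$$
For the first term, we used $\dim V_j^G\le(Aj)^{Aj}$ and $d_j\ge(d-1)^j/j!$. For the second, tameness and Lévy's inequality bound the $L^p$ norm of $\langle x,gx\rangle$ by $(Ap)^A/d+C\sqrt{p/d}$ for even $p$.

Apply Lemma 11 to $V=\mathcal F^G_{k_2}$, and let $B$ be the resulting constant. The squared norm of the evaluation at $x_0$, as a functional on $V$, has mean $\dim V<n$. With probability $1-O(1/n)$, we therefore have
$$|p(x_0)|\le n\|p\|\le nB\max_{i\in[n]}|p(x_i)|\qquad(p\in V).$$
By the Hahn–Banach theorem, there is $\omega'$ with $\omega'_0=1$ and $\sum_{i\ge1}|\omega'_i|\le nB$, such that $\sum_{i\ge0}\omega_i'p(x_i)=0$ for all $p\in V$. This vector annihilates the matrix of $K_0$. We bound the matrix of $K_1$ by its trace, and apply Markov's inequality to (25). With probability $1-O(1/n)$,
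$$\omega^\top\mathbf K_G\omega\le\omega'^\top\mathbf K_G\omega'\le(1+nB)^2\,n(n+1)\,(Ck_2)^{Ck_2}d^{-k_2-1}. \tag{26}$$

Let $F_1$ evaluate an orthonormal basis of $\mathcal F^G_{k_1}$ at $x_0,\dots,x_n$, and let $\Pi$ be the orthogonal projection onto its column space. Lemma 11 gives $F_1^\top F_1\succeq B^{-2}I$, and hence $F_1F_1^\top\succeq B^{-2}\Pi$. By (9),
$$\mathbf K_G\succeq(Ck_1d)^{-k_1}B^{-2}\,\Pi .$$
Combining this with (26) gives
$$|\Pi\omega|^2\le n^4B^4(Ck_2)^{Ck_2}d^{-(k_2-k_1+1)}\le1/4, \tag{27}$$
where the last inequality follows from (5) and the definition of $B$.

*Step 3: exchangeability.* By (27),
$$1=\langle\omega,\mathbf e_0\rangle\le|\Pi\omega|+|\omega|\,|(I-\Pi)\mathbf e_0|\le\tfrac12+|\omega|\sqrt{1-\Pi_{00}},$$
so $1/|\omega|\le2\sqrt{1-\Pi_{00}}$. Put $\upsilon=(|\omega|^2-1)^{1/2}$. By (24), given the $n+1$ points, $f_\infty(x_0)$ is Gaussian with standard deviation $\sigma\upsilon$. The conditional probability that it lies within $(t+1)\sigma$ of $f^\star(x_0)$ is therefore at most
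$$\min\Big\{1,\frac{t+1}{\upsilon}\Big\}\le\frac{t+2}{1+\upsilon}\le\frac{t+2}{|\omega|}\le2(t+2)\sqrt{1-\Pi_{00}} .$$
The projection $\Pi$ has rank $r_{\rm inv}(k_1)$ almost surely. Since the points are exchangeable, $\mathbb E\Pi_{00}=r_{\rm inv}(k_1)/(n+1)$. Jensen's inequality and (23) now prove (6). ∎

## Appendix F. Proof of Theorem 1

**Proof** On the sphere, $\mathcal F_j$ is the direct sum of the homogeneous polynomials of degrees $j$ and $j-1$. For $j\le d$, the symmetric homogeneous polynomials of degree $j$ have dimension $\mathsf p(j)$. Hence $r_{\rm inv}(j)=\mathsf p(j)+\mathsf p(j-1)$.

*Parts (i) and (ii).* The group is tame and $n=d^{o(1)}$. Thus $\varepsilon\le d^{-c}$ in Theorem 2, for some $c>0$ depending on $\gamma$, and the failure probability tends to zero. It follows that $n\|\hat f_S-\hat p_k\|^2\to0$ in probability. It suffices to prove both claims for $\hat p_k$.

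Let $\varphi$ list an orthonormal basis of $\mathcal F_k^G$, and put $\hat\Sigma=\frac1n\sum_i\varphi(x_i)\varphi(x_i)^\top$. The dimension is fixed and the fourth moments are bounded by (8), so $\hat\Sigma\to I$ in probability. The coefficient vector of $\hat p_k-(f^\star-P_{>k}f^\star)$ is
$$\hat\Sigma^{-1}\,\frac1n\sum_i\varphi(x_i)\big(P_{>k}f^\star(x_i)+\sigma\xi_i\big).$$
The summands are centered and, by Hölder's inequality, bounded in $L^{4/3}$ uniformly in $d$. The weak law of large numbers for uniformly integrable arrays proves (i).

If $f^\star\in\mathcal F_k$, this vector is, given the inputs, a centered Gaussian with covariance $\sigma^2\hat\Sigma^{-1}/n$. This proves (ii).

*Part (iii).* The Hardy–Ramanujan formula gives
$$\mathsf p(j)+\mathsf p(j-1)\sim\frac{e^{\pi\sqrt{2j/3}}}{2\sqrt3\,j}.$$
Fix $a\in(0,1/4)$. Let $k_2$ be the largest integer with $r_{\rm inv}(k_2)\le(1-a)n$, and let $k_1=k_2-\lceil a\sqrt{k_2}\rceil$. Then $k_1,k_2,k_3\asymp\log^2n=o(d)$, and
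$$\frac{r_{\rm inv}(k_1)}{n+1}\to(1-a)e^{-\pi a/\sqrt6}\ge1-3a .$$

The left side of (5) is at least $ca\log n\log d$. The right side is at most $C\log^2n\,(\log\log n+1/a)$. Hence (5) holds for all large $d$. Moreover,
$$(k_3nd)^{Ck_3}\le d^{\,C'\log^2n}\le d!$$
for large $d$, with $C'$ independent of $a$. Theorem 4 therefore gives
$$\limsup\mathbb P\big(|\hat f_S(x)-f^\star(x)|\le t\sigma\big)\le C(t+1)\sqrt{3a}.$$
Letting $a\to0$ proves divergence at the test point.

Finally, if $\mathcal R(\hat f_S)\le t^2\sigma^2/2$, then $|\hat f_S-f^\star|\le t\sigma$ on at least half of the sphere. Hence $\mathbb P(\mathcal R(\hat f_S)\le t^2\sigma^2/2)\to0$ for every $t$. ∎

**Remark 12** *For some groups, the separation extends to polynomial sample sizes. Let $O(d/2)$ rotate the two halves of $x=(x',x'')$ simultaneously. This action is tame. On the sphere, its invariants are the polynomials in the algebraically independent functions $|x'|^2$ and $\langle x',x''\rangle$, so $r_{\rm inv}(j)=\binom{\lfloor j/2\rfloor+2}{2}$.*

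*Choose $k_2$ as above and $k_1=\lceil(1-a)k_2\rceil$. For large $n$, we have $1-r_{\rm inv}(k_1)/(n+1)\le4a$, and (5) holds once $a\log d\ge C(\log n+1/a)$. Fix $a$ small. Then there is $c\in(0,1/2)$ such that, as $n\to\infty$ with $n\le d^c$, full augmentation eventually errs by more than $\sigma$ at a test point with probability at least $0.9$. For a target of fixed degree $k\ge1$, Theorem 3 with $|S|=\lceil d^{k+1/2}/n\rceil$ gives risk at most $L^C/n$, with probability tending to one.*
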